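# FACTOR-ADJUSTED ASSET SELECTION FOR SPARSE PORTFOLIO OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greedy selection of $k$ assets attains a fraction $1-e^{-\gamma_{2k}}$ of the best long-only squared Sharpe ratio, where $\gamma_{2k}$ is a sparse eigenvalue of the correlation matrix. A single common risk factor can drive both this guarantee and the actual greedy ratio to zero. We show that the strength of the factors need not matter. Suppose that the covariance consists of $r$ factors and a residual whose correlation matrix has smallest eigenvalue $\gamma$. We give a deterministic polynomial-time algorithm with ratio $(1-\varepsilon)\gamma(k-r-1)/k$, together with an upper bound that certifies this ratio. The algorithm does not receive the factors, and its guarantee holds for all factor decompositions at once. When residual volatilities are supplied, sparse eigenvalues suffice. Finally, for $r\le\theta k$, exceeding $\gamma(1-\theta)$ by any constant is NP-hard. The approximation threshold is therefore $\gamma(1-\theta)$.

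## 1 INTRODUCTION

A sparse tangency portfolio maximizes the Sharpe ratio over long positions in at most $k$ of $N$ assets. We assume $k\ge2$. Given a covariance $\widehat\Sigma\succ0$ and a nonzero signal $z\ge\mathbf 0$, let $C$ be the correlation matrix and $\zeta_i=z_i/\widehat\Sigma_{ii}^{1/2}$. Define

$$f(u)=2\zeta^\top u-u^\top Cu,\qquad \Phi(A)=\max_{u\ge\mathbf 0,\ \operatorname{supp}(u)\subseteq A}f(u),\qquad \Phi^*=\max_{|A|\le k}\Phi(A).\tag{1}$$

Then $\Phi(A)$ is the best squared Sharpe ratio on the face $A$. All approximation ratios below refer to $\Phi$.

Theorem 3.1 of Anonymous (2026) gives a greedy guarantee and an upper bound for (1). It follows the spectral analyses of subset selection by Das & Kempe (2011) and Elenberg et al. (2018). Related guarantees hold for local search (Fujii, 2020). These spectral bounds vanish as the assets become strongly correlated, whatever the source of the correlation.

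A second line of work uses low rank. For ridge regression with a rank-$r$ design, Askari et al. (2021) match the optimal $k$-sparse value with $k+r+2$ variables. Yi & Li (2026) reduce this to $k+r-1$ and approximate the regression loss within $k/(k-r+1)$ using $k$ variables. These results require the Hessian to be exactly a multiple of the identity plus a rank-$r$ matrix. For approximate low rank, Askari et al. give additive bounds that depend on optimal dual variables. Kelner et al. (2024) counter latent factors by rescaling covariates, with statistical error as the objective. On the negative side, Foster et al. (2015) and Lin et al. (2026) study bicriteria versions of sparse least squares.

We allow arbitrarily strong, unknown factors together with correlated residuals of full rank. Our contributions are as follows.

- We replace the curvature of $C$ by a factor-adjusted curvature in both the approximation guarantee and the certificate (Theorem 3.2). For an exact $r$-factor model, the ratio is arbitrarily close to $1-(r+1)/k$. The greedy ratio on these models can be arbitrarily close to zero.
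- We give corresponding guarantees under restricted curvature, including curvature of order $2k$ (Theorem 3.3).
- We prove matching NP-hardness for all residual curvatures and all ratios of factors to selected assets (Theorem 3.4).

## 2 GREEDY SELECTION FOR SPARSE PORTFOLIO OPTIMIZATION

### 2.1 The residual-alpha guarantee

Let $u^A$ attain $\Phi(A)$ and put $\alpha^A=\zeta-Cu^A$. The greedy rule adds the asset with the largest positive residual and re-optimizes, at most $k$ times. Write $A_g$ for its output and $\gamma_{2k}=\min_{1\le|S|\le2k}\lambda_{\min}(C_{SS})$. Anonymous (2026, Theorem 3.1) proves

$$\Phi(A_g)\ge(1-e^{-\gamma_{2k}})\Phi^*,\qquad \Phi^*\le U_z(A):=\Phi(A)+\frac1{\underline\gamma}\max_{S\cap A=\emptyset,\ |S|\le k}\ \sum_{i\in S}(\alpha_i^A)_+^2\tag{2}$$

for $|A|\le k$ and $0<\underline\gamma\le\gamma_{2k}$. To evaluate $U_z$, that paper derives a value $\underline\gamma\le\lambda_{\min}(C)$ from covariance shrinkage.

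### 2.2 Implications of common factors

Both parts of (2) can be uninformative in a one-factor model.

**Proposition 2.1.** *For every even $k$ and every $M\ge1$, there is an instance with $\widehat\Sigma=I+bb^\top$ and $\Phi(A_g)\le M^{-2}\Phi^*$. There is another such instance with $U_z(A_g)\ge M^2\Phi^*/2$ for every admissible $\underline\gamma$.*

In the first instance, forward regression returns the same face, and no single swap improves it. A guarantee independent of factor strength therefore requires a different selection rule.

## 3 PROPOSED METHOD

We measure curvature in units of residual volatility, solve a relaxation, and reduce its support at a cost that involves only residual risk. Appendix C contains all proofs.

### 3.1 Factor-adjusted curvature and support reduction

Call $\sigma\in\mathbb R_{>0}^N$ an *$r$-factor scale* if some matrix $L$ satisfies

$$0\preceq L\preceq C,\qquad \operatorname{rank}L\le r,\qquad (C-L)_{ii}\le\sigma_i^2\quad\text{for all }i.\tag{3}$$

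Let $\gamma_s(\sigma)$ be the largest $\gamma\le1$ such that $h^\top Ch\ge\gamma\sum_i\sigma_i^2h_i^2$ whenever $\|h\|_0\le s$. The *factor-adjusted curvature* is

$$\Gamma_r=\sup\{\gamma_N(\sigma):\sigma\text{ is an }r\text{-factor scale}\}.$$

Thus $\gamma_{2k}(\mathbf 1)=\gamma_{2k}$ and $\lambda_{\min}(C)=\Gamma_0\le\Gamma_1\le\cdots\le1$.

Suppose $\widehat\Sigma=BB^\top+\Psi$, where $B$ has $r$ columns and $\Psi\succ0$. The choice $\sigma_i^2=\Psi_{ii}/\widehat\Sigma_{ii}$ shows that $\Gamma_r$ is at least the smallest eigenvalue of the correlation matrix of $\Psi$, regardless of $B$. In particular, $\Gamma_r=1$ when $\Psi$ is diagonal.

We represent fractional selections and their rounding cost by

$$\mathcal P_m=\{(u,x):u\ge\mathbf 0,\ x\in[0,1]^N,\ \mathbf 1^\top x\le m,\ u_i=0\text{ if }x_i=0\},$$
$$\Theta_\sigma(u,x)=\sum_i\sigma_i^2u_i^2\Big(\frac1{x_i}-1\Big).$$

Throughout, terms with $x_i=0$ are zero. Maurey's sampling argument (Pisier, 1981) suggests holding $u_i/x_i$ with probability $x_i$, which costs $\Theta_{\mathbf 1}(u,x)$ in expectation. Algorithm 1 uses $r+1$ additional positions to lower this cost to $\Theta_\sigma(u,x)$.

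**Algorithm 1** Support reduction

1. **Input:** $u$, $\sigma$, $r$, $k$. Set $w\leftarrow u$.
2. **While** $\|w\|_0>k$:
   - Set $j=\|w\|_0-r-1$ and find $\tau_j>0$ with $\sum_i\min(\sigma_iu_i,\tau_j)=j\tau_j$.
   - Set $S=\{i:0<\sigma_iw_i\le\tau_j\}$.
   - For each $i\in S$, maximize $f(w')$ subject to $w'\ge\mathbf 0$, $w'_i=0$, $w'_{S^c}=w_{S^c}$, and $\sigma^\top w'=\sigma^\top w$.
   - Replace $w$ by the best of these solutions.
3. **Return** $w$.

**Theorem 3.1 (Rounding at residual cost).** *Let $\sigma$ be an $r$-factor scale, $m=k-r-1\ge1$, and $(u,x)\in\mathcal P_m$. For any linear coefficient $\zeta\in\mathbb R^N$, Algorithm 1 solves at most $N^2$ convex quadratic programs and returns $w\ge\mathbf 0$ with*

$$\|w\|_0\le k,\qquad f(w)\ge f(u)-\Theta_\sigma(u,x).$$

The thresholds are those of the $k$-support norm (Argyriou et al., 2012). Yi & Li (2026) also reduce the budget and redistribute mass below such a threshold, using directions that leave their relaxed objective unchanged. Correlated residuals can eliminate all such directions. Our proof bounds the loss of each deletion and sums these losses over the thresholds.

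### 3.2 Certified selection with unknown factors

We use the long-only form of the optimal perspective relaxation (Zheng et al., 2014; Dong et al., 2015):

$$U=\max\big\{2\zeta^\top u-\langle C,X\rangle:\ (u,x)\in\mathcal P_k,\ X\succeq uu^\top,\ u_i^2\le x_iX_{ii}\ \text{for all }i\big\}.\tag{4}$$

For a fixed solution of this semidefinite program, the rounding cost is linear in the residual variances. The best factors for rounding can therefore be found by weighted principal component analysis.

**Algorithm 2** Factor-adjusted selection

1. **Input:** $C$, $\zeta$, $k$, and $\varepsilon\in(0,1)$. Solve (4) for $(u,x,X)$.
2. **For** $r=0,\dots,k-2$:
   - Set $\tilde x=(k-r-1)x/k$ and $\omega_i=u_i^2(1/\tilde x_i-1)$.
   - Let $\widehat\Pi$ project onto $r$ leading eigenvectors of $C^{1/2}\operatorname{diag}(\omega)C^{1/2}$. Set $\widehat L=C^{1/2}\widehat\Pi C^{1/2}$.
   - Set $\widehat\sigma_i^2=(C-\widehat L)_{ii}+\xi$, where $\xi>0$ and $\xi\sum_i\omega_i\le\varepsilon\,u^\top Cu$.
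   - Set $t=\zeta^\top u/(u^\top Cu+\sum_i\omega_i\widehat\sigma_i^2)$. Run Algorithm 1 on $(tu,\widehat\sigma,r,k)$ and record the support.
3. **Return** $U$ and the best face $A$ among these supports and $A_g$.

**Theorem 3.2 (Factor-adjusted approximation and upper bound).** *Algorithm 2 returns $|A|\le k$ with*

$$(1-\varepsilon)\max_{0\le r\le k-2}\Big\{\Gamma_r\,\frac{k-r-1}{k}\Big\}\,U\ \le\ \Phi(A)\ \le\ \Phi^*\ \le\ U.\tag{5}$$

*Moreover, $\Phi(A)\ge\Phi(A_g)$, and $U\le U_z(A')$ for every face $A'$ and every $0<\underline\gamma\le\lambda_{\min}(C)$.*

The greedy guarantee in (2) is thus retained, and $U$ is never weaker than the shrinkage-based certificate. On both instances of Proposition 2.1, (5) certifies a ratio of $(1-\varepsilon)(1-2/k)$ for every $M$. The running time is polynomial in the input length and $\log(1/\varepsilon)$, with no exponential dependence on $r$ (Appendix B).

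### 3.3 Restricted curvature

The quantity $\Gamma_r$ involves all directions, while (2) involves only $2k$-sparse ones. If a factor scale is supplied, sparse directions suffice here as well.

**Theorem 3.3 (Approximation under restricted curvature).** *Let an $r$-factor scale $\sigma$ be given, with $m=k-r-1\ge1$. In each case below, $T$ second-order cone programs and one call to Algorithm 1 produce a face $A$ with $|A|\le k$.*

*(i) For any integer $T\ge1$ and $\rho=\gamma_{2k}(\sigma)m/k$, without knowledge of $\rho$,*

$$\Phi(A)\ge\big[1-(1+\rho/T)^{-T}\big]\Phi^*.$$

*(ii) Let $0<\varepsilon\le1/4$ and $s=k+r+1+\lceil m/\varepsilon\rceil$, and let $0<\gamma\le\gamma_s(\sigma)$ be given. For $T=\lceil\varepsilon^{-1}\ln(1/\varepsilon)\rceil$,*

$$\Phi(A)\ge(1-4\varepsilon)\,\gamma\,\frac{k-r-1}{k}\,\Phi^*.$$

As $T$ grows, (i) approaches the bound in (2) with $\gamma_{2k}$ replaced by $\gamma_{2k}(\sigma)(k-r-1)/k$. If the factors explain at least a fraction $q$ of each asset's variance, the residual scale satisfies $\gamma_{2k}(\sigma)\ge\min\{1,\gamma_{2k}/(1-q)\}$.

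### 3.4 The approximation threshold

The ratio in (5) has one loss from residual correlation and another from the number of factors. Both are necessary, and they multiply.

**Theorem 3.4 (Approximation threshold).** *Fix rational $\gamma\in(0,1]$, $\theta\in[0,1]$, and $\varepsilon\in(0,1)$. Consider instances with $\widehat\Sigma=BB^\top+\Psi$, where $B$ has at most $\theta k$ columns and $\Psi\succeq\gamma\operatorname{diag}(\Psi)\succ0$.*

*(i) The ratio $\gamma(1-\theta)-\varepsilon$ is attainable in deterministic polynomial time, without access to $B$ or $\Psi$.*

*(ii) Attaining the ratio $\gamma(1-\theta)+\varepsilon$ is NP-hard, even when $B$ and $\Psi$ are given.*

In the reduction, all profitable assets share one large factor exposure. A satisfiable instance can hedge this exposure with few positions and can also diversify residual risk. An unsatisfiable instance needs $r$ hedging positions and gains almost nothing from residual correlation.

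## 4 CONCLUSION

The worst-case approximability of sparse tangency selection is governed by the number of factors and the curvature that remains after removing them. Three questions are left open. The hardness result is asymptotic in $k$, so it does not decide whether $k-r-1$ can be replaced by $k-r$. We do not show that the ratio in Theorem 3.3(i) is optimal for curvature of order exactly $2k$. We also do not know whether Theorem 3.3 holds without a supplied scale. All guarantees concern the empirical objective, and we make no claim about out-of-sample returns.

## A BACKGROUND: EXISTING HARDNESS RESULTS

We use two deterministic polynomial-time reductions from SAT.

**Label cover** (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). For each $\delta>0$, there is a finite alphabet $\mathcal A$ and a reduction to a biregular bipartite graph with maps $\pi_e:\mathcal A\to\mathcal A$. Labels $a$ on the left and $a'$ on the right satisfy the edge $e$ if $\pi_e(a)=a'$. For a satisfiable formula, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a fraction $\delta$ of the edges.

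We may assume that both sides have the same degree. Replace each vertex by as many copies as its degree, and each edge by a complete bipartite graph with the same constraint. Selecting one random copy of each vertex shows that the optimal fraction is unchanged.

**Exact cover** (Bellare et al., 1993; see also Arora et al., 1997). For each integer $K\ge2$, there is a reduction to a set system and an integer $s$. For a satisfiable formula, $s$ of the sets partition the universe. Otherwise, every cover has at least $Ks$ sets.

Taking disjoint copies preserves both promises, with $s$ multiplied by the number of copies.

## B FINITE-PRECISION IMPLEMENTATION

Problem (1), the relaxation (4), and $\Gamma_r$ are invariant under positive rescaling of the assets. The proof of (5) does not use a unit diagonal. We may therefore run Algorithm 2 on the rational input, with $(\widehat\Sigma,z)$ in place of $(C,\zeta)$. Standardized greedy scores are compared through their rational squares.

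An optimum of (4) satisfies $\langle C,X\rangle\le4\zeta^\top C^{-1}\zeta$. After imposing this bound, the feasible set is a convex body whose inner and outer radii have polynomial bit length. Also $U\ge\max_i\zeta_i^2/C_{ii}>0$. The ellipsoid method (Grötschel et al., 1988) thus returns a rational feasible point of value at least $(1-\varepsilon)U$, in time polynomial in the input length and $\log(1/\varepsilon)$. Dividing this value by $1-\varepsilon$ gives a valid upper bound. The approximation argument in Appendix C.3 applies to any feasible point of positive value.

The matrix $\widehat L$ has the form $CZ(Z^\top CZ)^{-1}Z^\top C$. Every rational $Z$ with $r$ independent columns gives a rank-$r$ matrix between $0$ and $C$. We compute $Z$ to polynomial precision and round $\widehat\sigma$ upward. This preserves (3) exactly and increases $u^\top Cu+\sum_i\omega_i\widehat\sigma_i^2$ by a factor of at most $1+\varepsilon$.

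Algorithm 1 then runs in exact arithmetic. Each new iterate is an affine function of the previous one, with coefficients determined by the input and an active set. Bit lengths therefore grow additively over at most $N$ iterations. Dividing $\varepsilon$ by a constant absorbs all the errors above.

## C PROOFS

We write $\|h\|_C^2=h^\top Ch$ and use $\|\cdot\|$ for the Euclidean norm.

### C.1 Proof of Proposition 2.1

*Proof.* Take $N=2k$. The first $k$ assets have $b_i=0$ and $z_i=1$. The others have $|b_i|=M$ and $z_i=M$, so their standardized signal is $M/\sqrt{1+M^2}<1$. Each of the first $k$ assets is uncorrelated with every other asset. Greedy selection therefore returns these $k$ assets, and $\Phi(A_g)=k$.

For the first instance, make half of the nonzero loadings negative. Holding $M$ units of each of the last $k$ assets has zero factor exposure and value $kM^2$.

For the second, make all nonzero loadings positive. Then $\Phi^*\le z^\top\widehat\Sigma^{-1}z\le k+1$ and $\gamma_{2k}=1/(1+M^2)$. Hence $U_z(A_g)\ge k+kM^2\ge M^2\Phi^*/2$. □

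### C.2 Proof of Theorem 3.1

*Proof.* Use $\sigma_iu_i$ as coordinates, transforming $C$, $L$, and $\zeta$ accordingly. We may then assume $\sigma=\mathbf 1$. Thus $C=L+\Psi$ with $\Psi\succeq0$ and $\Psi_{ii}\le1$, although $C$ need no longer have unit diagonal. Assume $n_0=\|u\|_0>k$, since otherwise $w=u$.

*One deletion.* Let $w\ge\mathbf 0$ and $S\subseteq\operatorname{supp}(w)$ with $|S|\ge r+2$. Put $W=\sum_{i\in S}w_i$. Consider the simplex of nonnegative vectors that equal $w$ outside $S$ and have sum $W$ on $S$. We claim that it contains a vector $w'$ with a zero coordinate in $S$ and

$$f(w')\ge f(w)-\frac{W^2}{(|S|-r-1)^2}.\tag{6}$$

Let $\bar w$ maximize $f$ on this simplex. If it has a zero coordinate in $S$, we are done. Otherwise, optimality gives $f(\bar w+d)=f(\bar w)-\|d\|_C^2$ for every $d$ in

$$E=\{d:\operatorname{supp}(d)\subseteq S,\ \mathbf 1^\top d=0,\ Ld=0\}.$$

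This space has dimension $p\ge|S|-r-1\ge1$. Let the columns of $Q\in\mathbb R^{N\times p}$ be a $C$-orthonormal basis of $E$, and let $q_i^\top$ be the rows of $Q$.

Since $LQ=0$, we have $Q^\top\Psi Q=I$. Thus $\Psi^{1/2}Q$ has orthonormal columns, and row $i$ of $\Psi Q=\Psi^{1/2}(\Psi^{1/2}Q)$ has norm at most $\sqrt{\Psi_{ii}}\le1$. Applying Cauchy–Schwarz to each row gives

$$p=\operatorname{tr}(Q^\top\Psi Q)\le\sum_{i\in S}\|q_i\|.$$

Choose $i$ to minimize $\bar w_i/\|q_i\|$ over the nonzero rows, and call the minimum $\ell$. Then $\ell\le W/p$. The direction $d=-\ell Qq_i/\|q_i\|\in E$ satisfies

$$d_i=-\bar w_i,\qquad |d_{i'}|\le\ell\|q_{i'}\|\le\bar w_{i'}\ \text{ for all }i',\qquad \|d\|_C^2=\ell^2.$$

Hence $w'=\bar w+d$ proves (6).

*Loss of an iteration.* Define $g_w(\tau)=\sum_i\min(w_i,\tau)$. The continuous function $g_u(\tau)/\tau$ initially equals $n_0$ and then decreases strictly to zero. So $\tau_j$ is uniquely defined for $1\le j<n_0$ and decreases with $j$.

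We maintain the following invariant: at the start of an iteration with index $j$, $g_w(\tau)\le g_u(\tau)$ for all $\tau\ge\tau_j$. It holds initially. With $n=\|w\|_0$, it gives

$$W+(n-|S|)\tau_j=g_w(\tau_j)\le j\tau_j=(n-r-1)\tau_j,$$

so $W\le(|S|-r-1)\tau_j$. Since $W\ge0$, the set $S$ is nonempty. Hence $W>0$ and $|S|\ge r+2$. By (6), the iteration loses at most $\tau_j^2$.

For $\tau\ge\tau_j$, the coordinates in $S$ contribute exactly $W$ to $g_w(\tau)$ before the update and at most $W$ afterward. The support shrinks, so the next threshold is larger and the invariant persists. The indices used are distinct and lie in $\{m+1,\dots,n_0-r-1\}$.

*Total loss.* Consider the minimax concave penalty of Zhang (2010), viewed as a function of its threshold:

$$h(\tau)=\sum_i\big[\tau^2-(\tau-u_i)_+^2\big],\qquad \nu_j=\max_{\tau\ge0}\{h(\tau)-j\tau^2\}\ge0.$$

Since $h'=2g_u$, the maximum is attained at $\tau_j$. Evaluating the expression for $\nu_{j-1}$ at $\tau_j$ gives $\nu_{j-1}\ge\nu_j+\tau_j^2$. The total loss is therefore at most $\nu_m$.

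Finally, for every $\tau\ge0$,

$$\tau^2-(\tau-u_i)_+^2\le x_i\tau^2+u_i^2(1/x_i-1).$$

For $u_i\le\tau$, this is $2\tau u_i\le x_i\tau^2+u_i^2/x_i$. For $u_i>\tau$, it is $(1-x_i)\tau^2\le(1-x_i)u_i^2/x_i$. Summing and using $\mathbf 1^\top x\le m$ gives $\nu_m\le\Theta_\sigma(u,x)$. □

### C.3 Proof of Theorem 3.2

*Proof.* Every nonnegative $k$-sparse $u$ is feasible in (4), with $X=uu^\top$ and $x$ the indicator of its support. Thus $U\ge\Phi^*>0$, and the computed solution has $\zeta^\top u>0$. For every diagonal $D$ with $0\preceq D\preceq C$, feasibility implies

$$\langle C,X\rangle=\langle C-D,X\rangle+\langle D,X\rangle\ge u^\top(C-D)u+\sum_iD_{ii}\frac{u_i^2}{x_i}.\tag{7}$$

*Approximation.* Fix $r\le k-2$ and any $r$-factor scale $\sigma$, with $L$ as in (3). Put

$$m=k-r-1,\qquad \gamma=\gamma_N(\sigma),\qquad \rho=\gamma m/k,\qquad D=\gamma\operatorname{diag}(\sigma_i^2)\preceq C.$$

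Write $R_\sigma=u^\top Cu+\sum_i\omega_i\sigma_i^2$. Since $\gamma\le1$ and $\rho\le1$, (7) gives

$$R_\sigma\le u^\top(C-D)u+\frac1\rho\sum_iD_{ii}\frac{u_i^2}{x_i}\le\frac{\langle C,X\rangle}{\rho}.$$

The matrix $\Pi=C^{-1/2}LC^{-1/2}$ satisfies $0\preceq\Pi\preceq I$ and has rank at most $r$. Ky Fan's maximum principle yields

$$\sum_i\omega_iL_{ii}=\operatorname{tr}\big(\Pi\,C^{1/2}\operatorname{diag}(\omega)C^{1/2}\big)\le\sum_i\omega_i\widehat L_{ii}.$$

Consequently $R_{\widehat\sigma}\le R_\sigma+\varepsilon u^\top Cu\le(1+\varepsilon)R_\sigma$.

The vector $\widehat\sigma$ is an $r$-factor scale, and $(tu,\tilde x)\in\mathcal P_m$. Theorem 3.1 therefore gives

$$\Phi(A)\ge2t\zeta^\top u-t^2R_{\widehat\sigma}=\frac{(\zeta^\top u)^2}{R_{\widehat\sigma}}\ge\frac{\rho}{1+\varepsilon}\,\frac{(\zeta^\top u)^2}{\langle C,X\rangle}\ge\frac{\rho}{1+\varepsilon}\big(2\zeta^\top u-\langle C,X\rangle\big).$$

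Taking the supremum over $\sigma$ and $r$ proves (5). The inequality $\Phi(A)\ge\Phi(A_g)$ holds by construction.

*Comparison of certificates.* Put $v=u^{A'}$ and $\alpha=\alpha^{A'}$. The KKT conditions give $\alpha^\top v=0$ and $\alpha_i\le0$ on $A'$. Hence $f(u)=\Phi(A')+2\alpha^\top u-\|u-v\|_C^2$. Applying (7) with $D=\underline\gamma I$ gives

$$U\le\Phi(A')+\sum_i\Big[2\alpha_iu_i-\underline\gamma(u_i-v_i)^2-\underline\gamma u_i^2(1/x_i-1)\Big].$$

The terms with $i\in A'$ are nonpositive. Every other term equals $2\alpha_iu_i-\underline\gamma u_i^2/x_i$, which is at most $x_i(\alpha_i)_+^2/\underline\gamma$. Since $x\in[0,1]^N$ and $\mathbf 1^\top x\le k$, we obtain $U\le U_z(A')$. □

### C.4 Proof of Theorem 3.3

Rescale as in Appendix C.2 so that $\sigma=\mathbf 1$. Write $P(u,x)=\sum_iu_i^2/x_i$, a jointly convex function, and $\Theta=P-\|u\|^2$. The next lemma is a version of the transfer principle of Oliveira (2016), with Theorem 3.1 in place of random sampling.

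**Lemma C.1.** *Let $0<\varepsilon\le1$, $s=k+r+1+\lceil m/\varepsilon\rceil$, and $0<\gamma\le\gamma_s(\sigma)$. For $(u,x)\in\mathcal P_m$ and $\|v\|_0\le k$,*

$$\|v-u\|_C^2+\varepsilon\Theta(u,x)\ge\gamma\|v-u\|^2.$$

*Proof.* Put $x_i'=\min(1,x_i/\varepsilon)$. Then $(u,x')\in\mathcal P_{\lceil m/\varepsilon\rceil}$ and $\Theta(u,x')\le\varepsilon\Theta(u,x)$. Let

$$q(w)=\|w-v\|_C^2-2\gamma(u-v)^\top(w-v).$$

Up to a constant, $-q$ has the form of $f$. Theorem 3.1, with cardinality $s-k$, gives an $(s-k)$-sparse $w$ with $q(w)\le q(u)+\varepsilon\Theta(u,x)$. Since $w-v$ is $s$-sparse,

$$q(w)\ge\gamma\|w-v\|^2-2\gamma(u-v)^\top(w-v)\ge-\gamma\|u-v\|^2.$$

Substituting $q(u)=\|u-v\|_C^2-2\gamma\|u-v\|^2$ proves the lemma. □

Let $v$ attain $\Phi^*$, and let $O$ be its support. Optimality along the ray through $v$ gives $\zeta^\top v=\|v\|_C^2=\Phi^*$. Both algorithms below start at $(u^0,x^0)=(\mathbf 0,\mathbf 0)$ and linearize a convex term, as in difference-of-convex programming.

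*Proof of (i).* Put $F=f-\Theta$. Let $(u^{t+1},x^{t+1})$ maximize the concave function $F(u,x)-\|u-u^t\|^2$ over $\mathcal P_{(t+1)m/T}$.

For the analysis, set

$$\gamma=\gamma_{2k}(\sigma),\qquad \eta=\frac{m}{kT},\qquad \beta=\frac{\gamma}{1+\eta\gamma},\qquad \lambda=\eta\beta.$$

Then $\lambda\le\eta\le1$, $\lambda\le\beta=(1-\lambda)\gamma$, and $1-\lambda=(1+\rho/T)^{-1}$.

Write $(u,x)$ for iterate $t$ and put $d=v-u$. Let $u'=u+\lambda d$. Let $x_i'=\min(1,x_i+\eta)$ on $O$ and $x_i'=x_i$ elsewhere. The pair $(u',x')$ is feasible for the next step. We claim that

$$u_i'^2(1/x_i'-1)\le(1-\lambda)^2u_i^2(1/x_i-1)+\lambda(\beta-\lambda)d_i^2.\tag{8}$$

This is immediate if $i\notin O$ or $x_i'=1$. Otherwise, write $u_i=ax_i$ and $b=\beta d_i$. Then $u_i'=ax_i+\eta b$ and $x_i'=x_i+\eta$, and the left side of (8) equals

$$a^2x_i(1-x_i)+\eta(1-\eta)b^2-x_i\eta\Big[\frac{(a-b)^2}{x_i+\eta}+2ab\Big].$$

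Minimizing over $b$ shows that the bracket is at least $a^2(2-x_i-\eta)\ge a^2(2-\eta)(1-x_i)$. The whole expression is thus at most $(1-\eta)^2a^2x_i(1-x_i)+\lambda(\beta-\lambda)d_i^2$, which proves (8).

Sum (8) and use $f(u')=(1-\lambda)f(u)+\lambda\Phi^*+\lambda(1-\lambda)\|d\|_C^2$. This gives

$$F(u',x')-\|u'-u\|^2\ge(1-\lambda)F(u,x)+\lambda\Phi^*+\lambda(1-\lambda)\big[\|d\|_C^2+\Theta(u,x)-\gamma\|d\|^2\big].$$

The bracket is nonnegative by Lemma C.1 with $\varepsilon=1$, for which $s=2k$. Hence $F(u^{t+1},x^{t+1})\ge(1-\lambda)F(u^t,x^t)+\lambda\Phi^*$. It follows that $F(u^T,x^T)\ge[1-(1-\lambda)^T]\Phi^*$. Applying Theorem 3.1 to the last iterate completes the proof. □

*Proof of (ii).* Put $\rho=\gamma m/k$, $M=C-\gamma I$, and

$$R(u,x)=u^\top Mu+P(u,x),\qquad G(u,x)=2\zeta^\top u-R(u,x)\le f(u)-\Theta(u,x).$$

Lemma C.1, applied with the zero vector, gives $R\ge(1-\varepsilon)P$.

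At each step, maximize the concave function $G(u,x)-\gamma\|u-u^t\|^2$ over $\mathcal P_m$. Then multiply $u$ by the nonnegative scalar that maximizes $G$. Every iterate satisfies $G=R$ and hence $P\le G/(1-\varepsilon)$.

The pair $(\rho v,x^*)$ with $x^*=(m/k)\mathbf 1_O$ belongs to $\mathcal P_m$. Since $v^\top Mv\ge0$,

$$R(\rho v,x^*)=\rho^2v^\top Mv+\rho\gamma\|v\|^2\le\rho\Phi^*,\qquad\text{so}\qquad G(\rho v,x^*)\ge\rho\Phi^*.$$

Let $(u,x)$ be iterate $t$, with values $G_t$ and $P_t$. Put $d=\rho v-u$ and $(u',x')=(1-\varepsilon)(u,x)+\varepsilon(\rho v,x^*)$. Lemma C.1 gives $d^\top Md\ge-\varepsilon P_t$. Nonnegativity of $u$ and $v$ gives

$$\gamma\|d\|^2\le\gamma\|u\|^2+\gamma\rho^2\|v\|^2\le P_t+\rho\Phi^*.$$

By convexity of $P$,

$$\begin{aligned}G_{t+1}&\ge G(u',x')-\gamma\varepsilon^2\|d\|^2\\&\ge(1-\varepsilon)G_t+\varepsilon\rho\Phi^*+\varepsilon(1-\varepsilon)d^\top Md-\gamma\varepsilon^2\|d\|^2\\&\ge(1-\varepsilon)G_t+\varepsilon(1-\varepsilon)\rho\Phi^*-2\varepsilon^2P_t\\&\ge(1-c)G_t+\varepsilon(1-\varepsilon)\rho\Phi^*,\end{aligned}$$

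where $c=\varepsilon(1+\varepsilon)/(1-\varepsilon)\in[\varepsilon,1)$. Therefore

$$G_T\ge(1-e^{-\varepsilon T})\frac{(1-\varepsilon)^2}{1+\varepsilon}\rho\Phi^*\ge(1-4\varepsilon)\rho\Phi^*.$$

Apply Theorem 3.1 to the last iterate. □

### C.5 Proof of Theorem 3.4

We construct the profitable assets and the hedging assets separately from the same SAT formula.

**Lemma C.2 (Profitable assets).** *For every sufficiently small rational $\eta>0$, a polynomial-time reduction produces an integer $n$ and a rational matrix $\Psi_0\succeq\gamma I$ with unit diagonal. The function $f_0(u)=2\cdot\mathbf 1^\top u-u^\top\Psi_0u$ has the following properties.*

- *If the formula is satisfiable, some $u\ge\mathbf 0$ has $\|u\|_0\le n$, $\mathbf 1^\top u\le n/\gamma$, and $f_0(u)\ge n/(\gamma+\eta)$.*
- *Otherwise, every $u\ge\mathbf 0$ with $\|u\|_0\le2n$ has $f_0(u)\le\|u\|_0+2\eta n$.*

*The integer $n$ may be multiplied by any polynomially bounded positive integer.*

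*Proof.* For $\gamma=1$, take $\Psi_0=I_n$. Otherwise, assume $c=1-\gamma-\eta>0$. Set $J=\lceil24/\eta^2\rceil$ and $\delta=\eta^2/(6J^2)$. Take a $d$-regular label cover instance with soundness $\delta$ and $n$ vertices. Disjoint copies multiply $n$ as required.

Create one asset for each vertex–label pair $(v,a)$. Give it a unit vector $g_{va}$ whose coordinates are indexed by edge–label pairs. For a left vertex, $g_{va}$ has entry $d^{-1/2}$ at $(e,\pi_e(a))$ for each incident edge $e$. For a right vertex, it has entry $-d^{-1/2}$ at $(e,a)$ for each incident edge $e$. All other entries vanish. With $p_v=\sum_au_{va}$, define

$$u^\top\Psi_0u=\gamma\|u\|^2+c\Big\|\sum_{v,a}u_{va}g_{va}\Big\|^2+\eta\sum_vp_v^2.$$

This matrix is rational, has unit diagonal, and dominates $\gamma I$.

The vectors of a satisfying labeling sum to zero. Giving each of its $n$ assets weight $1/(\gamma+\eta)$ proves the first property.

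For the second, let $A=\operatorname{supp}(u)$ and let $A_v$ be its set of labels at $v$. Call an edge *bad* if an endpoint has more than $J$ labels or some pair of its endpoint labels satisfies it.

At most $2n/J$ vertices have more than $J$ labels, and they touch at most a fraction $4/J$ of the edges. Choosing a uniform label from each nonempty $A_v$ satisfies each remaining bad edge with probability at least $J^{-2}$. The fraction of bad edges is thus at most $4/J+J^2\delta\le\eta^2/3$. If $\beta_v$ is the fraction of bad edges at $v$, then $\sum_v\beta_v\le\eta^2n/3$.

Define a vector $y$ as follows. On each edge $e=(v,v')$ that is not bad, put $d^{-1/2}$ on the labels in $\pi_e(A_v)$ and $-d^{-1/2}$ on those in $A_{v'}$. These two label sets are disjoint. Put zero everywhere else. Then $\|y\|^2\le|A|$, and $y^\top g_{va}=1-\beta_v$ for $(v,a)\in A$.

Applying $\|g\|^2\ge2y^\top g-\|y\|^2$ to $g=\sum u_{va}g_{va}$ gives

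$$\begin{aligned}f_0(u)&\le c|A|+\gamma\sum_{(v,a)\in A}(2u_{va}-u_{va}^2)+\sum_v\big[2(\eta+c\beta_v)p_v-\eta p_v^2\big]\\&\le|A|+\frac1\eta\sum_v(\eta+\beta_v)^2\\&\le|A|+\eta n+\frac3\eta\sum_v\beta_v\ \le\ |A|+2\eta n.\qquad\square\end{aligned}$$

**Lemma C.3 (Hedging assets).** *For every integer $K\ge2$, a polynomial-time reduction produces an integer $s$, an integer matrix $H$ with $r=Ks$ rows, an integer vector $b$, and a rational $\mu>0$ with the following properties.*

- *If the formula is satisfiable, $Hy=b$ for a zero–one vector $y$ with $\|y\|_0=s$.*
- *Otherwise, $\|b-Hy\|\ge\mu$ for every real $y$ with $\|y\|_0<r$.*

*The integer $s$ may be multiplied by any polynomially bounded positive integer.*

*Proof.* Take the exact cover instance of Appendix A, with as many disjoint copies as required. Let $H_0$ be its incidence matrix, with $p$ rows. We compress the rows using the rank-preserving matrices of Gabizon & Raz (2008). Set

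$$t=r!\,p^r+1,\qquad V=(t^{ij})_{1\le i\le r,\ 1\le j\le p},\qquad H=VH_0,\qquad b=V\mathbf 1.$$

All entries have polynomial bit length.

We first show that $V$ preserves the independence of any $\ell\le r$ zero–one vectors. Let these be the columns of $Y$, and put $\phi_c(X)=\sum_jY_{jc}X^j$. The top $\ell\times\ell$ minor of $VY$ is the value at $X=t$ of

$$\Delta(X)=\det[\phi_c(X^i)]_{i,c\le\ell}.$$

Invertible column operations, which multiply $\Delta$ by a nonzero constant, make the degrees of the $\phi_c$ strictly increasing. By the rearrangement inequality, the determinant expansion then has a unique term of highest degree. Thus $\Delta$ is not the zero polynomial. The original $\Delta$ has integer coefficients of absolute value at most $\ell!\,p^\ell<t$. A nonzero integer root must divide its lowest nonzero coefficient, so $\Delta(t)\ne0$.

An exact cover proves the first property. For the second, take fewer than $r$ columns of $H_0$, and let $S$ index a maximal independent subfamily. These columns leave an element uncovered, so $[(H_0)_S,\mathbf 1]$ has independent columns. Hence so does $[H_S,b]$.

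The squared distance from $b$ to the span of $H_S$ is the ratio of the Gram determinants of $[H_S,b]$ and $H_S$. The numerator is a positive integer. By Hadamard's inequality, the denominator is at most $\Lambda^{2r}$, where the integer $\Lambda\ge1$ bounds the column norms of $H$. Take $\mu=\Lambda^{-r}$. □

*Proof of Theorem 3.4.* For (i), enumerate all faces if $k\le2/\varepsilon$. Otherwise, run Algorithm 2 with accuracy $\varepsilon/2$, and consider $r=\lfloor\theta k\rfloor$. If $r\le k-2$, then (5) gives a ratio of at least

$$(1-\varepsilon/2)\,\gamma\,(1-\theta-1/k)\ge\gamma(1-\theta)-\varepsilon.$$

If $r\ge k-1$, then $1-\theta\le1/k<\varepsilon$, and the claim is vacuous.

For (ii) with $\theta=0$, use Lemma C.2 with $k=n$. The ratio of the two bounds is $(1+2\eta)(\gamma+\eta)$, which tends to $\gamma$ as $\eta\to0$.

Now let $\theta>0$ and fix $K\ge1/\eta$. Apply both lemmas to the same formula, choosing the multiples so that $r=Ks=\theta n$ and $n\ge1/\eta$. Set $k=n+s\le2n$ and $\xi=\gamma/(sn)$. For nonnegative holdings $(u,y)$, define

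$$f(u,y)=f_0(u)-\xi^2\|y\|^2-\mu^{-2}\big\|(\mathbf 1^\top u)b-Hy\big\|^2.$$

In the coordinates $(u,\xi y)$, the signal is $(\mathbf 1,\mathbf 0)$ and the covariance is $\operatorname{diag}(\Psi_0,I)+BB^\top$. Here $B$ is rational and has $r\le\theta k$ columns. Standardization does not change face values, so this is an admissible instance.

If the formula is satisfiable, take $u$ from Lemma C.2 and multiply the vector in Lemma C.3 by $\mathbf 1^\top u$. The resulting portfolio has at most $k$ positions and zero factor risk. It also satisfies $\xi^2\|y\|^2\le1\le\eta n$. Thus

$$\Phi^*\ge n\Big(\frac1{\gamma+\eta}-\eta\Big).\tag{9}$$

If the formula is unsatisfiable, consider any feasible $(u,y)$ and put $W=\mathbf 1^\top u$. When $\|y\|_0<r$, Lemma C.3 gives $\|Wb-Hy\|\ge\mu W$, so $f(u,y)\le2W-W^2\le1\le\eta n$. When $\|y\|_0\ge r$, we have $\|u\|_0\le k-r$, and Lemma C.2 gives $f(u,y)\le k-r+2\eta n$. Since $s\le\eta n$, both cases yield

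$$\Phi^*\le n(1-\theta+3\eta).\tag{10}$$

The ratio of (10) to (9) tends to $\gamma(1-\theta)$ as $\eta\to0$. For a sufficiently small constant $\eta$, an algorithm with ratio $\gamma(1-\theta)+\varepsilon$ would therefore decide SAT. □
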